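\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Semidefinite stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study zero-sum stochastic games with finitely many states whose stage
games are semidefinite games. We show that the discounted value is the
unique parameter at which an explicit pencil of one-shot semidefinite
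games has value zero.

For a fixed number of states, comparing the limit value with a rational
number is polynomial-time equivalent to deciding whether a one-shot
semidefinite game has positive value. If in addition one player is
classical, then the limit value can be approximated to any number of bits
in polynomial time. Without a classical player, it is PosSLP-hard to
distinguish limit values close to $0$ from limit values close to $1$, even
with a single non-absorbing state.

For transitions given by quantum measurements, we prove that the
$\lambda$-discounted values converge with error $O(\lambda^{1/(4M^2)})$,
where $M$ is the product of the matrix sizes of one player. The constant
in this bound can be doubly exponential in $M$.
\end{abstract}

\maketitle

\section{Introduction}

A zero-sum stochastic game in the sense of Shapley \cite{shapley} moves
between $K$ states. In state $s$, the players choose mixed strategies $x$
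and $y$ of a matrix game. Player~2 pays $g_s(x,y)$, and the game passes to
state $t$ with probability $q_{st}(x,y)$. For a discount rate
$\lambda\in(0,1)$, the values of the states form the unique solution of
\begin{equation}\label{eq:shapley}
 v_s=\max_x\min_y\Big(\lambda g_s(x,y)
 +(1-\lambda)\sum_{t=1}^K q_{st}(x,y)v_t\Big).
\end{equation}
They converge as $\lambda\to0$ \cite{bk}, and this \emph{limit value} is
the value of the undiscounted game \cite{mn}.

Ickstadt, Theobald and Tsigaridas \cite{itt} introduced semidefinite games,
in which the simplex of mixed strategies is replaced by the spectraplex
\[
 \cX_m=\{X\in\sym_m : X\succeq0,\ \tr(X)=1\}.
\]
Here $\sym_m$ is the space of real symmetric $m\times m$-matrices. They
leave open the study of stochastic games with such stage games, which is
the subject of the present paper. Thus $x$ and $y$ in \eqref{eq:shapley}
range over spectraplices, and $g_s$ and $q_{st}$ are bilinear. The main
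example is a referee who receives a quantum state from each player,
measures the two states jointly, and uses the outcome to determine the
payoff and the next state. One round of this kind is a non-interactive
quantum game \cite{jw}.

Three lines of earlier work bear on these games.
\smallskip

\noindent
(1) With arbitrary compact action sets, the limit value need not exist
\cite{vigeral}. Bolte, Gaubert and Vigeral \cite{bgv} proved its existence
for definable games with separable transitions, a class that contains
ours. What remains is to describe the value, to compute it, and to bound
the speed of convergence. For polynomial stochastic games in which one
player controls all transitions, Shah and Parrilo \cite{sp} computed the
discounted value by semidefinite programming.
\smallskip

\noindent
(2) For finite action sets and a fixed number of states, Hansen, Kouck\'y,
Lauritzen, Miltersen and Tsigaridas \cite{hklmt} gave polynomial-time
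algorithms. Attia and Oliu-Barton \cite{ao} expressed the value through a
family of matrix games, which led to faster algorithms \cite{ob}. A recent
preprint \cite{approx} approximates the limit value in polynomial time for
any number of states.
\smallskip

\noindent
(3) One-shot semidefinite zero-sum games are closely tied to semidefinite
programming \cite{itt,eitt}, and their values can be approximated in
polynomial time. The exact theory is much less benign. Semidefinite
programs can encode arithmetic circuits \cite{tv}, and their error bounds
can have exponentially small H\"older exponents \cite{sturm}. Since an
undiscounted game amplifies arbitrarily small transition probabilities, it
is natural to ask which of these phenomena affect its value.
\smallskip

\noindent
{\bf Our contributions.}
1. We give a formula for the discounted value. It is the unique $z$ for
which an explicit one-shot game $P-zD$ has value zero. In this game each
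player chooses a single, possibly entangled, strategy for all states. This
extends the formula of \cite{ao}. See Theorem~\ref{th:formula}.
\smallskip

\noindent
2. For a fixed number of states, undiscounted semidefinite stochastic
games are equivalent to one-shot semidefinite games: the exact comparison
of the limit value with a rational number reduces in polynomial time to a
single one-shot game, and conversely. No regularity assumption is needed.
See Theorem~\ref{th:equiv}.
\smallskip

\noindent
3. For transitions given by measurements, the exponentially small
exponents of semidefinite programming do not occur. The discounted values
converge with error $O(\lambda^{1/(4M^2)})$, where $M$ is the product of the
matrix sizes of one player. Already for matrix games, the exponent cannot
be better than $1/M$. If one player is classical and the number of states
is fixed, we obtain an effective bound, and with it a polynomial-time
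algorithm that approximates the limit value. See Theorems~\ref{th:rate}
and~\ref{th:hybrid}.
\smallskip

\noindent
4. If neither player is classical, then approximating the limit value to
within any constant below $1/2$ is PosSLP-hard. This holds for payoffs in
$[0,1]$ and a single non-absorbing state. Hence the algorithms in~(2) have
no semidefinite analog unless the sign of an integer given by an
arithmetic circuit can be decided in polynomial time. See
Theorem~\ref{th:hard}.
\smallskip

Sections~\ref{se:notation} and~\ref{se:model} fix the notation and the
model. The four contributions are proved in
Sections~\ref{se:formula}--\ref{se:hard}, in the order listed.
Section~\ref{se:outlook} states what remains open.

\section{Notation}\label{se:notation}

We write $\langle\cdot,\cdot\rangle$ for the Frobenius product and
$\otimes$ for the Kronecker product. A matrix $F\in\sym_{mn}$ defines the
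bilinear form
\[
 F(X,Y)=\langle F,X\otimes Y\rangle \qquad (X\in\sym_m,\ Y\in\sym_n).
\]
Every bilinear form on $\sym_m\times\sym_n$ arises in this way, and the
identity matrix $I$ gives $\tr(X)\tr(Y)$. We call $F$ a \emph{form}, and we
define $F[X]\in\sym_n$ by $\langle F[X],Y\rangle=F(X,Y)$.

A form is \emph{nonnegative} if $F(X,Y)\ge0$ for all $X,Y\succeq0$, that
is, if $F[X]\succeq0$ for all $X\succeq0$. Every positive semidefinite $F$
is nonnegative. Indeed, a decomposition of $F$ into positive semidefinite
matrices of rank one gives matrices $R_a\in\R^{n\times m}$ with
\begin{equation}\label{eq:kraus}
 F[X]=\sum_a R_aXR_a^T .
\end{equation}

The one-shot semidefinite zero-sum game with payoff $F$ has the value
\[
 \val(F)=\max_{X\in\cX_m}\min_{Y\in\cX_n}F(X,Y)
 =\min_{Y\in\cX_n}\max_{X\in\cX_m}F(X,Y).
\]
This is the maximum over $\cX_m$ of the smallest eigenvalue of $F[X]$. For
rational $F$, the ellipsoid method approximates it to within $2^{-b}$ in
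time polynomial in $b$ and the encoding length of $F$ \cite{gls}.

Given forms $F_s$ on $\sym_{m_s}\times\sym_{n_s}$, we regard
$F_1\otimes\dots\otimes F_K$ as a form on
$\sym_{m_1\cdots m_K}\times\sym_{n_1\cdots n_K}$ by moving the tensor
factors of player~1 to the front. Then
\begin{equation}\label{eq:product}
 (F_1\otimes\dots\otimes F_K)[X_1\otimes\dots\otimes X_K]
 =F_1[X_1]\otimes\dots\otimes F_K[X_K],
\end{equation}
and the same holds with the players interchanged.

\section{Semidefinite stochastic games}\label{se:model}

\begin{definition}
A \emph{semidefinite stochastic game} has states $1,\dots,K$. In state $s$,
the strategy spaces are $\cX_{m_s}$ and $\cX_{n_s}$. The payoff is a form
$G_s$, and the transition probabilities are nonnegative forms $Q_{st}$ with
$\sum_tQ_{st}(X,Y)=1$ for all strategies $X,Y$. The initial state is~$1$.
\end{definition}

After a common affine change of the payoffs, we assume that
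$0\preceq G_s\preceq I$ for all $s$. Throughout,
\[
 M=m_1\cdots m_K,\qquad N=n_1\cdots n_K .
\]
A state is \emph{absorbing} if $m_s=n_s=1$ and $Q_{ss}=1$. In algorithmic
statements, the input lists all matrix entries as rational numbers, and it
is promised to describe a game.

The game has \emph{measurement transitions} if all matrices $Q_{st}$ are
positive semidefinite. Player~1 is \emph{classical} if all $G_s$ and
$Q_{st}$ are block diagonal with $m_s$ blocks of size $n_s$. Then only the
diagonal of her strategy matters, and nonnegativity forces the game to have
measurement transitions. The definition for player~2 is symmetric.

\begin{rem}
Complex quantum games are included, at the price of doubling the matrix
sizes. With $J=(I\ \ iI)$, the map $X\mapsto JXJ^*$ sends $\cX_{2m}$ onto
the complex density matrices of size $m$. A measurement operator
$E\succeq0$ then corresponds to the real part of
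$(J\otimes J)^*E(J\otimes J)$, which is positive semidefinite.
\end{rem}

We use the parameter $\rho=\lambda/(1-\lambda)>0$ and write $v_s(\rho)$ for
the solution of \eqref{eq:shapley}. Dividing by $1-\lambda$ shows that the
numbers $v_s=v_s(\rho)$ are characterized by
\begin{equation}\label{eq:E}
 \val(E_s)=0\ \text{ for all }s,\quad\text{where}\quad
 E_s=\rho(G_s-v_sI)+\sum_{t\ne s}(v_t-v_s)Q_{st}.
\end{equation}
The right side of \eqref{eq:shapley} is a contraction, so the solution is
unique, lies in $[0,1]^K$ and depends continuously on $\rho$. It is
semialgebraic in $\rho$, and hence a convergent Puiseux series near $0$. We
abbreviate
\[
 v(\rho)=v_1(\rho),\qquad v^*=\lim_{\rho\to0}v(\rho).
\]
By \cite{bgv}, the limit value $v^*$ is also the uniform value of the
undiscounted game.

\begin{example}\label{ex:guess}
The following guessing game is well known. In state~1 the payoff is $0$,
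and two classical players choose $i,j\in\{1,\dots,n\}$. The game is
absorbed with payoff $1$ if $i=j$, is absorbed with payoff $0$ if $i>j$, and
is repeated if $i<j$. Put $v=v(\rho)$ and $T_j=\sum_{i\ge j}x_i$. A mixed
strategy $x$ gives $E_1=0$ against all $j$ if and only if
$(T_j+\rho)(1-v)=T_{j+1}+\rho$ for all $j$. The reversed strategy does the
same for player~2. Thus $(1-v)^n=\lambda$, that is, $v=1-\lambda^{1/n}$.
\end{example}

\section{A formula for the discounted value}\label{se:formula}

A \emph{forest} is a map $\varphi:\{1,\dots,K\}\to\{0,\dots,K\}$ whose
iterates lead from every state to $0$. Let $r(\varphi)$ be the last state
before $0$ on the path that starts in state~$1$. Put $W_{s0}=\rho I$ and
$W_{st}=Q_{st}$ for $t\ge1$. We define two forms on $\sym_M\times\sym_N$ by
\begin{equation}\label{eq:PD}
 D_\rho=\sum_\varphi\bigotimes_{s}W_{s,\varphi(s)},\qquad
 P_\rho=\sum_\varphi\rho\,G_{r(\varphi)}\otimes
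 \bigotimes_{s\ne r(\varphi)}W_{s,\varphi(s)} .
\end{equation}
The sums run over all forests, and the factors are always arranged in the
order of the states. Both forms are polynomials in $\rho$ of degree at
most $K$.

\begin{thm}\label{th:formula}
For every semidefinite stochastic game and every $\rho>0$,
\begin{align*}
 \val(P_\rho-zD_\rho)&\ge\rho^K(v(\rho)-z)\quad\text{for }z\le v(\rho),\\
 \val(P_\rho-zD_\rho)&\le\rho^K(v(\rho)-z)\quad\text{for }z\ge v(\rho).
\end{align*}
In particular, $v(\rho)$ is the unique $z$ with $\val(P_\rho-zD_\rho)=0$.
\end{thm}

For two classical players this is the formula of Attia and Oliu-Barton
\cite{ao}. Forest expansions of discounted payoffs appear, e.g., in
\cite{solan}. In the classical case, every strategy of the auxiliary game
is a mixture of product strategies. This fails for spectraplices, and a
tensor product of nonnegative forms need not be nonnegative. The point of
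the proof is that a product strategy nevertheless keeps its guarantee
against all entangled replies.

\begin{lemma}\label{le:tree}
With $E_s$ as in \eqref{eq:E},
\[
 P_\rho-v(\rho)D_\rho
 =\sum_\varphi E_{r(\varphi)}\otimes
 \bigotimes_{s\ne r(\varphi)}W_{s,\varphi(s)} .
\]
\end{lemma}

\begin{proof}
Consider scalar variables $\gamma_s$ and $w_{st}$, where $0\le t\le K$ and
$t\ne s$. Let $\Lambda$ be the $K\times K$-matrix with diagonal entries
$\sum_{0\le t\le K,\,t\ne s}w_{st}$ and off-diagonal entries $-w_{st}$. The
matrix tree theorem \cite{chaiken} gives
\[
 \det\Lambda=\sum_\varphi\prod_sw_{s,\varphi(s)},\qquad
 \adj(\Lambda)_{1r}=\sum_{\varphi:\,r(\varphi)=r}\ \prod_{s\ne r}
 w_{s,\varphi(s)} .
\]
Put $e=\gamma-\Lambda(v_1,\dots,v_K)^T$. Then
\[
 \sum_r\adj(\Lambda)_{1r}\gamma_r-v_1\det\Lambda
 =\sum_r\adj(\Lambda)_{1r}e_r .
\]
For each $s$, both sides are linear in the group of variables
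$(\gamma_s,(w_{st})_t)$. The identity therefore persists when we substitute
$\rho G_s$ for $\gamma_s$ and $W_{st}$ for $w_{st}$, and read the products
as tensor products. This substitution turns $e_s$ into $E_s$.
\end{proof}

Now we can prove Theorem~\ref{th:formula}.

\begin{proof}
By \eqref{eq:E}, there are $X_s\in\cX_{m_s}$ with $E_s[X_s]\succeq0$. Let
$X=X_1\otimes\dots\otimes X_K$. All matrices $W_{st}[X_s]$ are positive
semidefinite, so \eqref{eq:product} and Lemma~\ref{le:tree} give
\[
 (P_\rho-v(\rho)D_\rho)[X]\succeq0 .
\]
Moreover $D_\rho[X]\succeq\rho^KI$, because the forest $\varphi\equiv0$
contributes $\rho^KI$. For $z\le v(\rho)$ it follows that
$(P_\rho-zD_\rho)[X]\succeq\rho^K(v(\rho)-z)I$. This is the first
inequality. The second follows in the same way from optimal strategies of
player~2 in the games $E_s$.
\end{proof}

\begin{cor}\label{co:disc}
Fix $K$. Given a game with $K$ states, a rational $\rho>0$ and an integer
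$b$ in unary, $v(\rho)$ can be approximated to within $2^{-b}$ in
polynomial time.
\end{cor}

\begin{proof}
The forms \eqref{eq:PD} can be computed in polynomial time. Bisect on
$z\in[0,1]$, and in each step approximate $\val(P_\rho-zD_\rho)$ to within
$\eta=2^{-b-1}\rho^K$. If the result exceeds $\eta$ in absolute value, it
reveals the sign of $v(\rho)-z$. Otherwise $|v(\rho)-z|\le2^{-b}$.
\end{proof}

\section{The equivalence with one-shot games}\label{se:equiv}

For matrix games with a fixed number of states, the limit value is found by
substituting a small discount rate with polynomially many bits
\cite{hklmt,ao}. Example~\ref{ex:slow} below shows that this fails for
semidefinite games. Instead, we let the one-shot game generate the discount
rate.

\begin{thm}\label{th:equiv}
Fix $K\ge1$. The following problems are equivalent under polynomial-time
many-one reductions.
\begin{enumerate}
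\item Given a semidefinite stochastic game with $K$ states and $z\in\Q$,
decide whether $v^*>z$.
\item Given a rational form $F$, decide whether $\val(F)>0$.
\end{enumerate}
\end{thm}

Write $\varepsilon_j=2^{-2^j}$, so that $\varepsilon_0=1/2$ and
$\varepsilon_{j+1}=\varepsilon_j^2$.

\begin{lemma}\label{le:sep}
For an instance of \emph{(1)} of encoding length $\ell$, one can compute
positive integers $L_1,L_2$, polynomially bounded in $\ell$, such that
\[
 v^*>z\iff v(\varepsilon_{L_2})>z+\varepsilon_{L_1}.
\]
\end{lemma}

\begin{proof}
The condition $\val(E_s)=0$ says that there are strategies $X_s,Y_s$ such
that $E_s(X_s,\cdot)$ and $-E_s(\cdot,Y_s)$ are given by positive
semidefinite matrices. Write these matrices and the strategies in the form
$BB^T$. Then the graph of $v$ over $(0,1]$ is defined by an existential
formula with polynomially many variables and polynomials of bounded degree.

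By quantifier elimination \cite[Theorem~14.16]{bpr}, the graph has a
quantifier-free description by integer polynomials whose number, degrees
and bit sizes are $2^{\mathrm{poly}(\ell)}$. The graph has empty interior,
so the product $f\in\Z[\rho,y]$ of the nonzero ones vanishes on it. After
dividing by a power of $\rho$, we have $f_0:=f(0,\cdot)\ne0$. Choose
$d=2^{\mathrm{poly}(\ell)}$ such that $\deg f\le d$ and the absolute values
of the coefficients of $f$ sum to at most $2^d$.

Then $|f_0(v(\rho))|\le2^d\rho$, and in particular $f_0(v^*)=0$. Let
$\rho\le2^{-d}$. The leading coefficient of $f_0$ is a nonzero integer.
Hence every point of the interval $v((0,\rho])$ lies within $2\rho^{1/d}$
of a complex root of $f_0$. There are at most $d$ roots, and therefore
\[
 |v(\rho)-v^*|\le4d\rho^{1/d}.
\]
Next, $v^*-z$ is a root of a nonzero integer polynomial with coefficients
of size $2^{O(d\ell)}$. By Cauchy's bound, it is zero or at least
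$2^{-O(d\ell)}$ in absolute value.

We can thus choose $L_1$ such that $v^*=z$ or
$|v^*-z|>2\varepsilon_{L_1}$, and then $L_2$ such that
$|v(\varepsilon_{L_2})-v^*|\le\varepsilon_{L_1}$. Both choices depend only
on $\ell$ and are polynomial in $\ell$. The claim follows.
\end{proof}

By a \emph{strict system} we mean a finite system of strict homogeneous
linear matrix inequalities with rational coefficients. The next lemma is a
matrix version of repeated squaring and of its dual. Semidefinite duality
is used in a similar way in \cite{tv}.

\begin{lemma}\label{le:bracket}
Let $L\ge1$. For $X,X'\in\sym_M$, each of the conditions
\[
 0\prec\varepsilon_LX\prec X'\qquad\text{and}\qquad
 0\prec X'\prec\varepsilon_LX
\]
is equivalent to the solvability, in auxiliary variables, of a strict
system that can be constructed in time polynomial in $L$ and $M$.
\end{lemma}

\begin{proof}
All auxiliary matrices are symmetric. For the first condition, put
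$T_0=X/2$ and $T_L=X'$, and require
\[
 \begin{pmatrix}T_{j+1}&T_j\\T_j&X\end{pmatrix}\succ0
 \qquad(0\le j<L).
\]
These inequalities force $X\succ0$, and after a congruence we can assume
$X=I$. They then read $T_{j+1}\succ T_j^2$, which gives
$X'\succ\varepsilon_LI$ by induction. Conversely, if
$X'\succ\varepsilon_LI$, take $T_j=t_jI$ for $0<j<L$ with suitable numbers
$t_j$ slightly larger than $\varepsilon_j$.

For the second condition, put $T_L=X$ and require
\[
 \begin{pmatrix}S_j&T_j\\T_j&T_{j+1}\end{pmatrix}\succ0\quad(0\le j<L),
 \qquad
 0\prec X'\prec2^{L-1}T_0-\sum_{j=0}^{L-1}2^{L-1-j}S_j .
\]
Multiplying the $j$-th block matrix by $(I\ \ {-\varepsilon_jI})$ and its
transpose gives
\begin{equation}\label{eq:chain}
 \varepsilon_{j+1}T_{j+1}\succ2\varepsilon_jT_j-S_j .
\end{equation}
Iterating \eqref{eq:chain} shows that $X'\prec\varepsilon_LX$. Conversely,
take $T_j=\varepsilon_jT_{j+1}$ and $S_j=\varepsilon_j^2T_{j+1}+\eta I$ with
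$\eta>0$. The block matrices are positive definite, and the two sides of
\eqref{eq:chain} differ by $\eta I$. So the upper bound on $X'$ tends to
$\varepsilon_LX$ as $\eta\to0$.
\end{proof}

Now we give the proof of Theorem~\ref{th:equiv}.

\begin{proof}
To reduce (2) to (1), take a game that never leaves state~1 and has the
payoff $(F+cI)/(2c)$ there, with $c$ large. Put $z=1/2$.

For the converse, let $\delta=\varepsilon_{L_1}$ and
$\rho=\varepsilon_{L_2}$ be as in Lemma~\ref{le:sep}. By
Theorem~\ref{th:formula}, we have $v^*>z$ if and only if some $X\succ0$
satisfies
\begin{equation}\label{eq:strict}
 (P_\rho-(z+\delta)D_\rho)[X]\succ0 .
\end{equation}
Expand the form in \eqref{eq:strict} as
$\sum_{k=0}^K\sum_{j=0}^1\rho^k\delta^j(F_{kj}^+-F_{kj}^-)$ with rational
matrices $F_{kj}^\pm$ of polynomial encoding length. By adding a multiple
of $I$ to both $F^+_{kj}$ and $F^-_{kj}$, we can assume that they are
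positive semidefinite. Then the maps $F_{kj}^\pm[\cdot]$ preserve the
semidefinite order. By monotonicity and continuity, \eqref{eq:strict} holds
if and only if there are matrices $X_{kj}^\pm$ with
\[
 0\prec X_{kj}^-\prec\rho^k\delta^jX\prec X_{kj}^+,\qquad
 \sum_{k,j}\big(F_{kj}^+[X_{kj}^-]-F_{kj}^-[X_{kj}^+]\big)\succ0 .
\]
Each of the bounds on the left is a chain of at most $K+1$ conditions from
Lemma~\ref{le:bracket}.

Altogether we obtain a strict system of polynomial size. Write it as one
block diagonal inequality $\sum_i\xi_iC_i\succ0$. Let $F$ be the game in
which a classical player~1 chooses a probability vector $(\xi^+,\xi^-)$ and
receives $\sum_i(\xi_i^+-\xi_i^-)\langle C_i,Y\rangle$. By homogeneity, the
system is solvable if and only if $\val(F)>0$.
\end{proof}

\section{The speed of convergence}\label{se:rate}

Quantifier elimination bounds $|v(\rho)-v^*|$ only with an exponentially
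small exponent. In this section we show that measurement transitions allow
a polynomial one.

\begin{thm}\label{th:rate}
For every game with measurement transitions,
\[
 |v(\rho)-v^*|=O\big(\rho^{1/(4M^2)}\big)\qquad\text{as }\rho\to0 .
\]
The implied constant depends on the game.
\end{thm}

\begin{thm}\label{th:hybrid}
Fix $K$. If player~1 is classical in a game with $K$ states and encoding
length $\ell$, then
\[
 |v(\rho)-v^*|\le2^{\mathrm{poly}(\ell)}\rho^{1/(2M)}
 \qquad\text{for }0<\rho<1 .
\]
For games with $K$ states in which one player is classical, $v^*$ can be
approximated to within $2^{-b}$ in time polynomial in $\ell$ and $b$.
\end{thm}

Interchanging the players and replacing $G_s$ by $I-G_s$ turns $v$ into
$1-v$. Hence $M$ may be replaced by $N$ in Theorem~\ref{th:rate}. By
Example~\ref{ex:guess}, neither exponent can be raised above $1/M$.

Assume measurement transitions for the rest of the section. Since
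$0\preceq G_s\preceq I$, the coefficients of the polynomials $P_\rho$ and
$D_\rho-P_\rho$ are positive semidefinite. By \eqref{eq:kraus}, there are
matrices $R_a\in\R^{N\times M}$ and integers $k_a\in\{0,\dots,K\}$,
$\nu_a\in\{0,1\}$, for $1\le a\le A$, such that for all $\rho$, $z$ and $X$,
\begin{equation}\label{eq:sum}
 (P_\rho-zD_\rho)[X]=\sum_a\rho^{k_a}(\nu_a-z)R_aXR_a^T .
\end{equation}

The next lemma converts a strategy for one discount rate into a strategy
for a nearby rate by a diagonal rescaling. It plays the role that monomial
strategies \cite{fm} play for matrix games.

\begin{lemma}[Rescaling lemma]\label{le:rescale}
Let $U$ have linearly independent columns $u_1,\dots,u_r\in\R^M$. Let
$\Gamma\ge1$ bound the absolute values of the coordinates of the vectors
$R_au_i$ in every basis of $\R^N$ that is chosen among these vectors. Put
\[
 C=2AMN\,\Gamma^2\,2^{6MK}.
\]
Let $X=U\Delta Z\Delta U^T$, where $\Delta$ is a positive definite diagonal
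matrix and $\sigma I\preceq Z\preceq I$ with $\sigma>0$. If $0<\rho<1$,
$z\le1$ and $(P_\rho-zD_\rho)[X]\succeq0$, then
\[
 v(\rho')\ge z-C\sigma^{-1}\rho^{1/(2M)}
 \qquad\text{for all }\rho'\in[\rho/2,2\rho].
\]
\end{lemma}

\begin{proof}
Put $z'=z-C\sigma^{-1}\rho^{1/(2M)}$. We can assume $z'\ge0$.

\emph{Step 1: Normalization.}
The vectors $R_au_i$ span $\R^N$, since
$D_\rho[X]\succeq\rho^K\tr(X)I\succ0$. Give $R_au_i$ the weight
$\omega_{ai}=\rho^{k_a/2}\Delta_{ii}$, and select a basis greedily in the
order of decreasing weights. Let $V$ be the matrix of this basis, and let
$H$ be the diagonal matrix of its weights. By the greedy choice,
$(V^{-1}R_aU)_{ji}\ne0$ implies $\omega_{ai}\le H_{jj}$. Hence the entries
of
\[
 B_a=\rho^{k_a/2}H^{-1}V^{-1}R_aU\Delta
\]
are bounded by $\Gamma$ in absolute value. Every standard unit vector is a
column of some $B_a$. Together with \eqref{eq:sum}, this gives
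\begin{equation}\label{eq:normal}
 \sum_aB_aZB_a^T\succeq\sigma I,\qquad
 \sum_a(\nu_a-z)B_aZB_a^T\succeq0 .
\end{equation}

\emph{Step 2: A potential on the large entries.}
Form a bipartite multigraph on the column indices $i$ and the row
indices $j$. It has an edge $ij$ with label $k_a$ whenever $(B_a)_{ji}\ne0$
and $\omega_{ai}/H_{jj}>\rho^{1/(2M)}$.

A cycle has at most $2M$ edges. Split it into two alternating classes. In
each class, the product of the numbers $\omega_{ai}/H_{jj}$ lies in
$(\rho^{1/2},1]$. In the quotient of the two products, all entries of
$\Delta$ and $H$ cancel. The quotient thus equals $\rho^{\kappa/2}$, where
$\kappa\in\Z$ is the alternating sum of the labels. Since it lies strictly
between $\rho^{1/2}$ and $\rho^{-1/2}$, we have $\kappa=0$.

Consequently there are integers $p_i$ and $p_j'$ with $k_a+p_i-p_j'=0$ on
all edges. Setting one of them to zero in each component, we obtain
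$|p_i|,|p_j'|\le2MK$.

\emph{Step 3: Rescaling.}
Let $\theta=\rho'/\rho$, and put
\[
 \Delta'=\diag(\theta^{p_i/2})\,\Delta,\qquad
 H'=\diag(\theta^{p_j'/2})\,H .
\]
Define $B_a'$ like $B_a$, with $\rho',\Delta',H'$ in place of
$\rho,\Delta,H$. Then
\[
 (B_a')_{ji}=\theta^{(k_a+p_i-p_j')/2}(B_a)_{ji}.
\]
The factor is at most $2^{3MK}$, and it equals $1$ on edges. All other
entries of $B_a$ are at most $\Gamma\rho^{1/(2M)}$ in absolute value. In
the operator norm, therefore,
\[
 \sum_a\big\|B_a'Z(B_a')^T-B_aZB_a^T\big\|
 \le\sum_a\big(\|B_a\|+\|B_a'\|\big)\|B_a'-B_a\|\le C\rho^{1/(2M)} .
\]
Since $|\nu_a-z'|\le1$, we conclude from \eqref{eq:normal} that
\[
 \sum_a(\nu_a-z')B_a'Z(B_a')^T
 \succeq\big((z-z')\sigma-C\rho^{1/(2M)}\big)I=0 .
\]
Multiplying by $VH'$ and its transpose gives
$(P_{\rho'}-z'D_{\rho'})[X']\succeq0$ for the nonzero positive semidefinite
matrix $X'=U\Delta'Z\Delta'U^T$. By Theorem~\ref{th:formula},
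$v(\rho')\ge z'$.
\end{proof}

For a classical player, the lemma applies with $Z=I$. This yields the proof
of Theorem~\ref{th:hybrid}.

\begin{proof}
Decompose the coefficients of $P_\rho$ and $D_\rho-P_\rho$ by symmetric
Gaussian elimination. Then $A\le2(K+1)MN$, and each $R_a$ is a rational
matrix times the square root of a rational number, both of polynomial
encoding length. By Cramer's rule, a single
$\Gamma=2^{\mathrm{poly}(\ell)}$ serves for all $U$ whose columns are
standard unit vectors.

The forms \eqref{eq:PD} are block diagonal, so player~1 has a diagonal
optimal strategy in $P_\rho-v(\rho)D_\rho$. It can be written as
$U\Delta^2U^T$ with such a matrix $U$. Apply Lemma~\ref{le:rescale} with
$\sigma=1$, once at $\rho$ and once at $\rho/2$. This gives
\[
 |v(\rho)-v(\rho/2)|\le2^{\mathrm{poly}(\ell)}\rho^{1/(2M)} .
\]
Summing the geometric series proves the first claim. Hence
$|v(\rho)-v^*|\le2^{-b-1}$ for a rational $\rho$ whose encoding length is
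polynomial in $\ell$ and $b$, and Corollary~\ref{co:disc} applies. If
player~2 is classical, interchange the players.
\end{proof}

For a general player, the eigenvectors of an optimal strategy move
with~$\rho$, whereas the constant in Lemma~\ref{le:rescale} depends on the
basis. We reach a fixed basis by adding up optimal strategies for $M$
nearby discount rates. In the rest of the section, $c$ and $C$ denote
positive constants that are independent of $\rho$ and may change from line
to line.

\begin{lemma}\label{le:thick}
Let $\rho\mapsto X(\rho)\in\cX_M$ be semialgebraic, let $\gamma>0$, and put
$h=\rho^\gamma$. There is a constant matrix $U$ with linearly independent
columns such that, for all small $\rho$,
\[
 \sum_{l=0}^{M-1}X(\rho e^{lh})=U\Delta Z\Delta U^T,
\]
where $\Delta$ is a positive definite diagonal matrix and
$ch^{2M-2}I\preceq Z\preceq I$.
\end{lemma}

\begin{proof}
We have $X(\rho)=\sum x(\rho)x(\rho)^T$, where $x(\rho)$ runs over the
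columns of $X(\rho)^{1/2}$. These are convergent Puiseux series. Consider a
column that is not the zero series. Its coordinates span a real vector
space of dimension $p\le M$. This space has a basis $f_1,\dots,f_p$ with
leading terms $\rho^{\beta_i}$, where the $\beta_i$ are distinct. Write
$x=\sum_if_iw_i$ with constant vectors $w_i$.

Put $\phi_i(\tau)=\rho^{-\beta_i}f_i(\rho e^\tau)$. As $\rho\to0$, this
function converges to $e^{\beta_i\tau}$, uniformly on $[0,1]$ and together
with all derivatives. For $0\le l<p$, take the $l$-th forward difference
of $\phi=(\phi_1,\dots,\phi_p)^T$ at $0$ with step $h$, and divide it by
$h^l$. The result tends to $(\beta_1^l,\dots,\beta_p^l)^T$. These limits
form an invertible Vandermonde matrix. Hence, for every unit vector $\xi$
there is an $l<p$ with $|\xi^T\phi(lh)|\ge ch^{p-1}$. It follows that
\[
 ch^{2M-2}I\preceq\sum_{l=0}^{M-1}\phi(lh)\phi(lh)^T\preceq CI .
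\]
Now use $x(\rho e^\tau)=\sum_i\phi_i(\tau)\rho^{\beta_i}w_i$ and sum over
all columns. We obtain
\[
 ch^{2M-2}S\preceq\sum_{l=0}^{M-1}X(\rho e^{lh})\preceq CS,
\]
where $S$ is a finite sum of terms $\rho^{2\beta}ww^T$ with constant
vectors $w$.

Select a basis $U$ of the span of these vectors greedily, in the order of
increasing $\beta$. Let $\Delta$ be the diagonal matrix of the
corresponding powers $\rho^\beta$. Each $w$ is a constant linear combination
of basis vectors whose exponents are at most its own. Thus
$U\Delta^2U^T\preceq S\preceq CU\Delta^2U^T$. The claim follows after
multiplying $\Delta$ by a constant.
\end{proof}

Now we prove Theorem~\ref{th:rate}.

\begin{proof}
Choose a semialgebraic family $X(\rho)$ of optimal strategies of player~1
in the games $P_\rho-v(\rho)D_\rho$. Put
\[
 \gamma=\frac1{2M(2M-1)},\qquad h=\rho^\gamma,\qquad
 \rho_l=\rho e^{lh},\qquad \widetilde X=\sum_{l=0}^{M-1}X(\rho_l).
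\]
We have $\rho_l^{k_a}=\rho^{k_a}(1+O(h))$. Since $v$ is a bounded Puiseux
series, also $v(\rho_l)=v(\rho)+O(h)$. For $z=v(\rho)-Ch$ with $C$ large,
this gives
\[
 \rho_l^{k_a}(\nu_a-v(\rho_l))\le\rho^{k_a}(\nu_a-z)
 \qquad\text{for all }a,l .
\]
By \eqref{eq:sum} and the optimality of $X(\rho_l)$, it follows that
$(P_\rho-zD_\rho)[\widetilde X]\succeq0$. Lemmas~\ref{le:thick}
and~\ref{le:rescale} now show that, for small $\rho$ and
$\rho'\in[\rho/2,2\rho]$,
\[
 v(\rho')\ge v(\rho)-Ch-Ch^{2-2M}\rho^{1/(2M)}=v(\rho)-2Ch .
\]
Applying this at $\rho$ and at $\rho/2$ yields
$|v(\rho)-v(\rho/2)|\le C\rho^\gamma$. Summing the geometric series gives
$|v(\rho)-v^*|=O(\rho^\gamma)$, and $\gamma\ge1/(4M^2)$.
\end{proof}

A standard argument, see \cite{neyman}, transfers the bound to a finite
horizon.

\begin{cor}
For a game with measurement transitions, the value of the $T$-stage game
with averaged payoffs is $v^*+O(T^{-1/(4M^2)})$.
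\end{cor}

\begin{proof}
Let $u_T$ be the vector of $T$-stage values, and let $w_T$ be the solution
of \eqref{eq:shapley} for $\lambda=1/T$. The right side of
\eqref{eq:shapley} for this $\lambda$ maps $u_{T-1}$ to $u_T$. Hence, in the
maximum norm,
\[
 T\|u_T-w_T\|\le(T-1)\|u_{T-1}-w_{T-1}\|+(T-1)\|w_{T-1}-w_T\| .
\]
Let $\gamma=1/(4M^2)$. Theorem~\ref{th:rate} applies to every initial
state, so the Puiseux expansions give $\|w_{T-1}-w_T\|=O(T^{-1-\gamma})$.
Summation yields $\|u_T-w_T\|=O(T^{-\gamma})$.
\end{proof}

\section{Games whose value is hard to approximate}\label{se:hard}

A straight-line program computes an integer from the constant $1$ by
additions, subtractions and multiplications. The problem PosSLP asks
whether this integer is positive. With an oracle for PosSLP, one can
simulate, on Boolean inputs, polynomial-time computations with unit-cost
exact rational arithmetic. In particular, one can then compare sums of
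square roots \cite{abkm}. To our knowledge, PosSLP is not known to lie in NP.

\begin{thm}\label{th:hard}
Given a straight-line program and $\varepsilon=2^{-b}$ with $b$ in unary,
one can construct in polynomial time a semidefinite stochastic game with
the following properties. It has one non-absorbing and two absorbing
states, and it has measurement transitions. If the program computes a
positive integer, then $v^*\ge1-\varepsilon$. Otherwise
$v^*\le\varepsilon$.
\end{thm}

Etessami and Yannakakis \cite{ey} proved PosSLP-hardness with a constant
gap for other problems, such as locating a Nash equilibrium of a
three-player game. Our game is a debate in the spirit of \cite{fk}. Both
players submit the values of all gates of a circuit as the coordinates of
a vector, and errors at earlier gates are punished with much higher
probability than errors at later gates.

A \emph{bounded circuit} computes numbers $c_0=1,c_1,\dots,c_n$. Each $c_k$
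with $k\ge1$ is defined as $c_ic_j$ or as $(c_i\pm c_j)/2$, where $i,j<k$.
Thus $|c_k|\le1$ for all $k$. We first turn a sign into a large ratio, by
means of the scaled Newton iteration for the sign function
\cite[Chapter~5]{higham}.

\begin{lemma}\label{le:gap}
Given a straight-line program, one can construct in polynomial time a
bounded circuit with two gates $p,q$ such that $(c_p,c_q)\ne(0,0)$ and the
following holds. If the program computes a positive integer, then
$|c_p|\ge3|c_q|$. Otherwise $|c_q|\ge3|c_p|$.
\end{lemma}

\begin{proof}
Replacing the output $\xi$ by $2\xi-1$, we can assume $\xi\ne0$. Put
$t_j=2^{2^j}$. Then $1\le|\xi|\le t_L$, where $L$ is the length of the
program. Define
\[
 \xi_L=\xi,\qquad
 \xi_{j-1}=\frac{\xi_j+t_j/\xi_j}{2t_{j-1}}\quad(j=L,\dots,1).
\]
This preserves the sign. If $1\le|\xi_j|\le t_j$, then
$1\le|\xi_{j-1}|\le(1+t_j)/(2t_{j-1})\le t_{j-1}$. Hence $1\le|\xi_0|\le2$.

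A bounded circuit can compute $0$ and $1/2$. Represent every number in the
above computation as a quotient of two gates. Products and quotients are
immediate, and for sums we use
\[
 \frac\alpha\beta\pm\frac{\alpha'}{\beta'}
 =\frac{(\alpha\beta'\pm\alpha'\beta)/2}{\beta\beta'/2}.
\]
We obtain $\xi_0=\alpha/\beta$ with two gates $\alpha$ and $\beta\ne0$. The
gates $c_p=(\alpha+\beta)/2$ and $c_q=(\alpha-\beta)/2$ have the required
properties.
\end{proof}

Given a bounded circuit, we define bilinear expressions in
$x,y\in\R^{n+1}$, with coordinates indexed from $0$, by
\[
 f_k(x,y)=\begin{cases}
 x_0y_k-x_iy_j&\text{if }c_k=c_ic_j,\\
 x_0\big(y_k-(y_i\pm y_j)/2\big)&\text{if }c_k=(c_i\pm c_j)/2 .
 \end{cases}
\]
For $0<\eta\le1/2$ and two gates $p,q$, put
\begin{align*}
 \pi_+(x,y)&=\sum_{k=1}^n\eta^{2k}f_k(x,y)^2+\eta^{2n}(x_0y_p)^2,\\
 \pi_-(x,y)&=\sum_{k=1}^n\eta^{2k}f_k(y,x)^2+\eta^{2n}(y_0x_q)^2 .
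\end{align*}
Up to a common factor, these will be the probabilities that player~1 wins
or loses in one round.

\begin{lemma}\label{le:truth}
Let $c=(c_0,\dots,c_n)^T$. For all $y$,
\begin{equation}\label{eq:errors}
 \sum_{k=1}^n\eta^{2k}f_k(y,c)^2\le4n\eta^2\,\pi_+(c,y).
\end{equation}
If $c_p\ne0$ and $|c_q|\le\eta|c_p|$, then for all $y\ne0$,
\[
 \pi_+(c,y)>0\qquad\text{and}\qquad
 \pi_-(c,y)\le(4n+9)\eta^2\,\pi_+(c,y).
\]
\end{lemma}

\begin{proof}
Put $d=y-y_0c$ and $\mu=\max_k\eta^k|d_k|$. Note that $d_0=0$. For a product
gate,
\[
 f_k(c,y)=d_k-c_id_j,\qquad f_k(y,c)=-c_jd_i .
\]
For the other gates,
\[
 f_k(c,y)=d_k-(d_i\pm d_j)/2,\qquad f_k(y,c)=0 .
\]
We have $\eta^k|d_i|\le\eta\mu$ whenever $i<k$. Therefore
$\eta^k|f_k(y,c)|\le\eta\mu$ for all $k$. At an index $k\ge1$ where the
maximum $\mu$ is attained, $\eta^k|f_k(c,y)|\ge(1-\eta)\mu\ge\mu/2$. Hence
$\mu^2\le4\pi_+(c,y)$, and \eqref{eq:errors} follows.

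Under the additional hypothesis, $y_0c_p=y_p-d_p$ gives
\[
 \eta^n|y_0c_q|\le\eta\,(\eta^n|y_p|+\mu)\le3\eta\sqrt{\pi_+(c,y)} .
\]
Together with \eqref{eq:errors}, this proves the bound on $\pi_-$. Finally,
$\pi_+(c,y)=0$ implies $d=0$ and $y_p=0$. Then $y_0c_p=0$, and so $y=0$.
\end{proof}

Now we provide the construction for Theorem~\ref{th:hard}.

\begin{proof}
Take the circuit from Lemma~\ref{le:gap}, and let $n_0$ be its length. Put
$r=n_0+b+2$ and $\eta=2^{-r-2}$. Square both output gates $r$ times, and
call the resulting gates $p$ and $q$ again. The new length satisfies
$n\le3r$, so that $(4n+9)\eta^2\le2^{-r}\le\varepsilon$. The smaller of
$|c_p|$ and $|c_q|$ is now at most $3^{-2^r}\le\eta$ times the larger one.

Since $\pi_\pm$ are sums of squares of rational bilinear expressions, there
are rational matrices $F_\pm\succeq0$ with
$F_\pm(xx^T,yy^T)=\pi_\pm(x,y)$. Put $Q_\pm=\kappa F_\pm$, where
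$\kappa=1/(1+\tr(F_++F_-))$. In state~1, both players choose from
$\cX_{n+1}$, and the payoff is $0$. The game is absorbed with payoff $1$
according to $Q_+$ and with payoff $0$ according to $Q_-$. It stays in
state~1 according to $I-Q_+-Q_-\succeq0$.

Here $E_1=Q_+-v(\rho)(\rho I+Q_++Q_-)$. By \eqref{eq:E}, $v(\rho)$ is both
the maxmin and the minmax of
\begin{equation}\label{eq:ratio}
 \frac{Q_+(X,Y)}{\rho+Q_+(X,Y)+Q_-(X,Y)} .
\end{equation}

Suppose that the program computes a positive integer, and let player~1 play
$X=cc^T/\|c\|^2$. By Lemma~\ref{le:truth}, $Q_+[X]\succ0$ and
$Q_-[X]\preceq\varepsilon Q_+[X]$. Letting $\rho\to0$ in \eqref{eq:ratio}
gives $v^*\ge1/(1+\varepsilon)\ge1-\varepsilon$.

Otherwise, let player~2 play $Y=cc^T/\|c\|^2$. Interchanging $x$ with $y$
and $p$ with $q$ interchanges $\pi_+$ and $\pi_-$. Lemma~\ref{le:truth}
therefore gives $Q_+(X,Y)\le\varepsilon Q_-(X,Y)$ for all $X\succeq0$. Thus
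$v(\rho)\le\varepsilon$ for all $\rho$.
\end{proof}

The same construction gives an unconditional lower bound for the constant
in Theorem~\ref{th:rate}.

\begin{example}\label{ex:slow}
Consider the circuit with $c_1=0$, $c_2=1/2$ and $c_{k+1}=c_k^2$ for
$2\le k<n$. Take $p=n$, $q=1$ and $\eta=1/(8n)$, so that
$(4n+9)\eta^2\le1/8$. The resulting game has $M=N=n+1$ and polynomial
encoding length, and $v^*\ge7/8$.

On the other hand, \eqref{eq:errors} with the players interchanged gives
\[
 \pi_+(x,c)\le\tfrac18\,\pi_-(x,c)+c_n^2\|x\|^2 .
\]
By \eqref{eq:ratio}, it follows that $v(\rho)\le1/8+c_n^2/\rho$. Hence
\[
 v(\rho)\le\tfrac14\qquad\text{for all }\rho\ge8\cdot2^{-2^{n-1}} .
\]
So a rational discount rate that approximates the limit value needs
exponentially many bits. Likewise, a constant $C$ with
$|v(\rho)-v^*|\le C\rho^{1/(4M^2)}$ on $(0,1)$ must be doubly exponential
in $M$.
\end{example}

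\section{Outlook and open questions}\label{se:outlook}

For a fixed number $K\ge3$ of states, approximating the limit value is
PosSLP-hard. By Theorem~\ref{th:equiv} and bisection, it is no harder than
the exact solution of one-shot semidefinite games. We have not determined
where between these two problems it lies.

Theorems~\ref{th:formula} and~\ref{th:rate} hold for any number of states,
but the size of the auxiliary game is exponential in $K$. In view of
\cite{approx}, it is natural to ask whether Theorem~\ref{th:equiv} and the
algorithmic part of Theorem~\ref{th:hybrid} remain true when $K$ is part of
the input.

Finally, the best exponent in Theorem~\ref{th:rate} lies between
$1/(4M^2)$ and $1/M$. Our proof uses the representation \eqref{eq:sum}. We
do not know whether a polynomial exponent persists for transitions that are
nonnegative but are not given by positive semidefinite matrices.

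\end{document}
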